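\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm,braket}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{palatino,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand*{\cB}{\mathcal{B}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\cY}{\mathcal{Y}}
\newcommand*{\cZ}{\mathcal{Z}}
\newcommand*{\eye}{\mathbbm{1}}
\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\ptr}[1]{\mathrm{Tr}_{#1}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\enq}{\end{equation}}
\newcommand{\wn}[2]{\left\| #1 \right\|_{[#2]}}

\begin{document}

\title{High-rate reliability of entanglement-assisted communication:\\ a single-letter formula that is not Gallager's}
\author{Claude}
\date{Autonomous unpublished manuscript}
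\maketitle

\begin{abstract}
We give a single-letter formula for the best error exponent of entanglement-assisted communication at high rates. To every finite dimensional channel we associate a contraction that acts on functions of one matrix of the size of the channel input. Its fixed point gives the exact exponent of the Matthews-Wehner meta-converse at every positive rate, and the entanglement-assisted reliability function above an explicit critical rate. That rate is below the capacity whenever all capacity-achieving inputs have positive information variance. The formula can be computed to any precision wherever it is finite. It also differs from the expected answer. For every amplitude damping channel with damping parameter in $(0,1)$, and for all rates below and close enough to the capacity, entanglement-assisted codes strictly beat the sphere-packing expression built from the regularized Petz-R\'enyi information.
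\end{abstract}

\section{Introduction}

Once the capacity of a channel is known, the next thing one asks for is its reliability function, the best exponent with which the error can decay at a given rate. For classical channels, Gallager's random coding bound \cite{gallager} meets the sphere-packing bound \cite{sgb} above a critical rate. Their common value is a Legendre transform of a R\'enyi information of one channel use. The same is now known for classical-quantum channels, with the converse due to Dalai \cite{dalai} and the achievability due to Renes \cite{renes} and to Li and Yang \cite{li-yang}.

Sharma \cite{sharma} proposed decoupling as a common source of random coding exponents for the fully quantum protocols. He left open how they compare with the reliability functions, and pointed to the presence of R\'enyi quantities as a similarity with the classical answer. His decoupling bound has since been sharpened \cite{dupuis,bcy}, and exact exponents are known in certain rate regimes for catalytic decoupling and state merging \cite{li-yao,bcy}.

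This paper takes up the question on the channel side of the family tree, for the father protocol with free entanglement. By teleportation and superdense coding, this is the same problem as entanglement-assisted classical communication. Cheng and Liu \cite{cheng-liu} proved a random coding bound of Gallager's form for it, in terms of the Petz-R\'enyi information of the channel. Oufkir, Tomamichel and Berta \cite{otb} proved one of sphere-packing form under activated non-signalling assistance. Both leave the converse for general channels open. Cheng and Berta \cite{cheng-berta} then found that the Petz-R\'enyi information is strictly superadditive, already for amplitude damping. They record the general expectation that its regularization gives the exact exponent above a critical rate.

Is that expectation right, and can the regularization be avoided? We show that it is wrong, and that the true exponent needs no regularization.
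\begin{itemize}
\item For every channel, the fixed point of an explicit contraction gives the exponent of the meta-converse at all positive rates, and the entanglement-assisted reliability function above the rate $\cR_c$ in \eqref{eq:rc} (Theorem \ref{thm:main}). All matrices in the formula act on a single use of the channel.
\item The formula is computable wherever it is finite (Theorem \ref{thm:fixed}). We make no claim about efficiency.
\item Near the capacity of every nontrivial amplitude damping channel, the reliability function is strictly larger than the regularized Petz-R\'enyi expression (Theorem \ref{thm:ad}).
\end{itemize}

Decoupling explains where the difference comes from. The error depends on the inverse of the state of the environment. Adding a component of exponentially small weight to the input enlarges that state and hides rare events of the main component. The added component has errors of its own and needs to be hidden in turn, which leads to a recursion. A R\'enyi information, regularized or not, forces one order $\alpha$ on all these components, whereas the error probability does not.

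The formula uses the plurisubharmonic envelope, the complex analogue of the convex envelope. We get rid of the entangled inputs through the holomorphic functional calculus in a Banach algebra of polynomials. The idea that a submultiplicative norm on polynomials is asymptotically a supremum norm is taken from Finski \cite{finski}. Our codes are the position-based codes of Anshu, Jain and Warsi \cite{ajw}, analyzed from the side of the environment as in Refs. \cite{sharma,renes}. We also borrow an inequality from Nussbaum and Szko{\l}a \cite{ns}, the maximal determinant argument behind John's ellipsoid, and the telescoping sum from real interpolation \cite{bl}.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:dec} proves a decoupling bound and Section \ref{sec:eq} introduces the single-letter equation. Section \ref{sec:ea} contains the coding theorem and Section \ref{sec:ad} treats amplitude damping. The supporting lemmas are collected in the appendices.

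\section{Notation and Preliminaries}
\label{sec:prelim}

All spaces are finite dimensional, $|A|$ is the dimension of $A$, and $\log$ is to the base $2$. We write $\pi^K$ for the maximally mixed state, $\|\cdot\|_p$ for the Schatten norms, and $v^E$ for the marginal on $E$ of $\ket{v}\bra{v}$. The Bures distance between positive semidefinite matrices is given by $d(X,Y)^2 = \tr X + \tr Y - 2\|\sqrt{X}\sqrt{Y}\|_1$. It equals the least distance between purifications \cite{uhlmann}, and also the largest $\ell_2$ distance between the square roots of the outcome weights of a measurement \cite{fuchs-caves}.

\subsection{Channels and symmetry}

We fix a channel $\cN^{A \to B}$ with a minimal Stinespring isometry $V^{A \to BE}$, and write $V$ also for $V^{\otimes n}$. For $\rho \geqslant 0$ on $A^n$, let $\rho^E \equiv \ptr{B^n} V \rho V^\dag$. By minimality, $\rho > 0$ implies $\rho^E > 0$.

Let $\cX$ be the space of matrices $A \to A$ and $\cY$ that of matrices $A \to BE$. We regard elements of $\cY$ as vectors in $RBE$, where $R \cong A$, and let $\rho^R$ denote multiplication by $\rho$ from the right. Then $\Psi_\rho \equiv V \sqrt{\rho}$ is the channel output on a purification of $\rho$.

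A matrix or vector on $n$ copies is \emph{invariant} if it is fixed by all simultaneous permutations of the copies. By Schur-Weyl duality, an invariant matrix on $A^n$ has the form $\bigoplus_\mu X_\mu \otimes \eye_{d_\mu}$, where the sizes of the blocks $X_\mu$ add up to a number $D_A$ that is at most polynomial in $n$. Let $\Pi_\mu$ project onto the $\mu$-th summand. Every invariant state $\tau$ satisfies $\Pi_\mu \tau \leqslant \Pi_\mu/d_\mu$. Applying this to $B^n$ gives an invariant state $\omega \equiv D_B^{-1} \sum_\mu \Pi_\mu / d_\mu$ with $\sigma \leqslant D_B\, \omega$ for all invariant states $\sigma$ on $B^n$.

For numbers or matrices, $X \lesssim Y$ means $X \leqslant \mathrm{poly}(n) Y$, with a polynomial that depends only on the channel and on the fixed rates and exponents.

\subsection{Information-theoretic quantities}

For $\alpha \in (0,1)$, the Petz and sandwiched divergences are
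\[
D_\alpha(\rho\|\sigma) = \frac{\log \tr \rho^\alpha \sigma^{1-\alpha}}{\alpha-1}, \qquad
\widetilde{D}_\alpha(\rho\|\sigma) = \frac{\log \tr \big(\sigma^{\frac{1-\alpha}{2\alpha}} \rho\, \sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha}{\alpha-1}.
\]
Let $I_\alpha(\cN) \equiv \max_\rho \min_\sigma D_\alpha(\Psi_\rho^{RB} \| \rho^R \otimes \sigma^B)$, the optimizations being over states, and let $\widetilde{I}_\alpha(\cN)$ be its sandwiched version. Let $I_\alpha^\infty \equiv \sup_n I_\alpha(\cN^{\otimes n})/n$. The entanglement-assisted capacity is $C = \max_\rho I(R:B)_{\Psi_\rho}$ \cite{bsst}. We put
\beq
\label{eq:rc}
C_* \equiv \widetilde{I}_{2/3}(\cN), \qquad \cR_c \equiv \frac{2C + C_*}{3}.
\enq
The function $\alpha \mapsto \widetilde{D}_\alpha$ is nondecreasing, and its derivative at $1$ is a positive multiple of the relative entropy variance \cite{lin-tomamichel}. Apply this at a maximizer for $C_*$. It follows that $C_* \leqslant \cR_c \leqslant C$, and that $\cR_c < C$ if the variance of $\Psi_\rho^{RB}$ relative to $\rho^R \otimes \Psi_\rho^B$ is positive for every capacity-achieving $\rho$.

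\subsection{Weights and envelopes}

A \emph{weight} on a complex Hilbert space $\cZ$ is a function $w$, finite and continuous away from $0$, with $w(cz) = w(z) + \log |c|^2$ for $c \in \mathbb{C}$. Examples on matrices are $w_2 \equiv \log \|\cdot\|_2^2$ and $w_\infty \equiv \log \|\cdot\|_\infty^2$. The weights form a complete metric space under the uniform distance on the unit sphere. The \emph{envelope} of $w$ is
\beq
\label{eq:env}
\cP w(z) \equiv \sup \left\{ \tfrac{1}{n} \log |p(z)|^2 \, : \, \tfrac{1}{n} \log |p|^2 \leqslant w \text{ on } \cZ \right\},
\enq
where $p$ runs over homogeneous polynomials of all degrees $n \geqslant 1$. By Lemma \ref{lem:env}, $\cP w$ is the largest plurisubharmonic function below $w$, and
\beq
\label{eq:disc}
\cP w(z) = \inf \left\{ \frac{1}{2\pi} \int_0^{2\pi} w\big(F(e^{it})\big)\, dt \, : \, F : \mathbb{C} \to \cZ \text{ polynomial},~ F(0) = z \right\}.
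\enq

Let $\wn{p}{w} \equiv \max_{w(z) \leqslant 0} |p(z)|$. A polynomial of degree $n$ is a linear functional on the invariant vectors $Z \in \cZ^{\otimes n}$ through $\langle p, z^{\otimes n} \rangle = p(z)$. The dual norm is
\beq
\label{eq:gauge}
\wn{Z}{w} = \min \Big\{ \sum_i |c_i| \, : \, Z = \sum_i c_i z_i^{\otimes n},~ w(z_i) \leqslant 0 \Big\}.
\enq
It increases with $w$, and the definitions give
\beq
\label{eq:rules}
\wn{Z}{\cP w} = \wn{Z}{w}, \qquad \wn{Z}{w+c}^2 = 2^{nc} \wn{Z}{w}^2, \qquad \wn{z^{\otimes n}}{w}^2 \leqslant 2^{n \cP w(z)}.
\enq

\section{A decoupling theorem without a R\'enyi order}
\label{sec:dec}

Let $\rho > 0$ be a state on $A$ with purification $\varphi^{RA}$, so that $\Psi_\rho = V\varphi$. Let $S_m$ swap $R_0$ and $R_m$. For a vector $v$ in $R_0BE$, define the isometry
\[
Wv \equiv \frac{1}{\sqrt{M}} \sum_{m=1}^M \ket{m}^K \otimes S_m \big( v \otimes \varphi^{R_1A_1} \otimes \cdots \otimes \varphi^{R_MA_M} \big),
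\]
and let $\Omega(v)$ be the marginal of $Wv$ on $K E A_1 \cdots A_M$.

\begin{theorem}
\label{thm:dec}
For any decomposition $\Psi_\rho = u + v$,
\[
d\big( \Omega(\Psi_\rho),\, \pi^K \otimes \rho^E \otimes \rho^{\otimes M} \big) \leqslant 3 \|u\|_2 + \sqrt{M} \max_{\sigma} \bra{v} \big( \rho^R \otimes \sigma^B \otimes (\rho^E)^{-1} \big)^{1/2} \ket{v},
\]
where the maximum is over states.
\end{theorem}
\begin{proof}
Let $X = \Omega(v)$ and $Z = \pi^K \otimes \rho^E \otimes \rho^{\otimes M}$. The part of $X$ that is diagonal in $K$ is $Y = \pi^K \otimes v^E \otimes \rho^{\otimes M}$. Write $\varphi = \sum_i \sqrt{p_i} \ket{i}\ket{i}$ and $v = \sum_i \ket{i}^R \ket{v_i}^{BE}$. For $m \neq m'$, the $(m,m')$ block of $X$ is
\[
\frac{1}{M} \sum_{i,j,l} p_j \sqrt{p_i p_l} \; \ptr{B} \big( \ket{v_i}\bra{v_l} \big) \otimes \ket{j}\bra{i}^{A_m} \otimes \ket{l}\bra{j}^{A_{m'}} \otimes \rho^{\otimes (M-2)}.
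\]
With $\tilde v = (\rho^R)^{1/4} (\rho^E)^{-1/4} v$, summing over these blocks gives
\beq
\label{eq:chi}
\big\| Z^{-1/4} (X - Y) Z^{-1/4} \big\|_2^2 = (M-1) \| \tilde v^{RE} \|_2^2 = (M-1) \| \tilde v^B \|_2^2 .
\enq
The maximum in the theorem equals $\|\tilde v^B\|_2$, and is attained at $\sigma \propto (\tilde v^B)^2$.

For $x,y \geqslant 0$ and $z>0$, we have $|\sqrt{x} - \sqrt{z}| \leqslant |x-y|/\sqrt{z} + 2|\sqrt{y} - \sqrt{z}|$. Indeed, bound the left side by $|x-z|/\sqrt{z}$ if $y \leqslant z$, and pass through $\sqrt{y}$ otherwise. Apply this to the outcomes of an optimal measurement for $d(X,Z)$. Since a measurement does not increase the $\chi^2$ norm in \eqref{eq:chi},
\[
d(X,Z) \leqslant \big\| Z^{-1/4} (X - Y) Z^{-1/4} \big\|_2 + 2\, d(Y,Z).
\]
Both $d(Y,Z)$ and $d(\Omega(\Psi_\rho),X)$ are at most $\|u\|_2$, and the triangle inequality finishes the proof.
\end{proof}

The best decomposition is measured by the following functional. Fix $r \in \mathbb{R}$ and $a \in \{1/2, 1\}$. For an invariant $\rho > 0$ on $A^n$, of any trace, let
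\beq
\label{eq:Q}
\Delta_\rho \equiv 2^{nr} \omega \otimes (\rho^E)^{-1}, \qquad f_a(x) \equiv \frac{x^a}{1+x^a}, \qquad Q_a(\rho) \equiv \bra{\Psi_\rho} f_a(\rho^R \otimes \Delta_\rho) \ket{\Psi_\rho}.
\enq
Note that $Q_a(c\rho) = c\, Q_a(\rho)$ for $c>0$. Since $f_a^2 + x^a(1-f_a)^2 = f_a$, the invariant vectors $u = f_a(\rho^R \otimes \Delta_\rho)\Psi_\rho$ and $v = \Psi_\rho - u$ satisfy
\beq
\label{eq:split}
\|u\|_2^2 + \bra{v} (\rho^R \otimes \Delta_\rho)^a \ket{v} = Q_a(\rho).
\enq

\section{The single-letter equation}
\label{sec:eq}

For $Y \in \cY$ and $\eta > 0$ on $E$, let $\Gamma(Y|\eta) \equiv \| \ptr{E} [\eta^{-1} Y Y^\dag] \|_\infty$. This is the square of a norm of $Y$, and it decreases as $\eta$ increases.

\begin{definition}
Let $\phi$ be a weight on $\cX$ and $r \in \mathbb{R}$. For $y \in \mathbb{R}$, $Y \in \cY$ and $X \in \cX$, put
\begin{align}
\phi^c(Y) & \equiv \inf_{X \text{ invertible}} \left\{ \phi(X) + \log \Gamma\big(Y \big| (XX^\dag)^E\big) \right\}, \\
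u_y(Y) & \equiv \min \left\{ \log \|Y\|_2^2, ~ \phi^c(Y) + r + y \right\}, \\
v_y(X) & \equiv \min \left\{ \log \|X\|_\infty^2 - y, ~ \cP u_y(VX) \right\}, \\
\cB_r \phi & \equiv \sup_{y \in \mathbb{R}} \cP v_y.
\end{align}
\end{definition}

Informally, $\phi(X) \leqslant 0$ says that $(XX^\dag)^{\otimes n}$ may be used as a component of an input $\rho$ with $Q_1(\rho) \lesssim 1$. The weight $\phi^c$ describes what such components hide in the environment, and $2^{ny}$ is an eigenvalue of $\rho$.

\begin{theorem}
\label{thm:fixed}
The map $\cB_r$ is a contraction with factor $1/2$ on the weights on $\cX$. Let $\phi_r$ be its fixed point, and let
\beq
\label{eq:formula}
\Lambda(r) \equiv - \min_{\|X\|_2 = 1} \phi_r(X), \qquad E_\Lambda(\cR) \equiv \sup \{ \cE \geqslant 0 : \cE \leqslant \Lambda(\cR - \cE) \}.
\enq
Then $\Lambda$ is nonnegative, nonincreasing, $1$-Lipschitz and convex. Given $V$, $r$ and $\cR$ to arbitrary precision, one can compute $\Lambda(r)$ to any precision, and also $E_\Lambda(\cR)$ if it is finite.
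\end{theorem}
\begin{proof}
We first check that $\phi^c$ is a weight. Take $\|X\|_2 = \|Y\|_2 = 1$. Then $\Gamma(Y|(XX^\dag)^E) \geqslant 1/|B|$, so $\phi^c$ is bounded below on the sphere, and $X \propto \eye$ bounds it above. Raising the singular values of $X$ gives an $X'$ with $X'X'^\dag = XX^\dag + \delta^2 \eye$ and $\|X' - X\|_\infty \leqslant \delta$. If $\|Y' - Y\|_2 \leqslant \delta^2$, then
\beq
\label{eq:pert}
\Gamma\big(Y' \big| (X'X'^\dag)^E\big)^{1/2} \leqslant \Gamma\big(Y \big| (XX^\dag)^E\big)^{1/2} + O(\delta).
\enq
So a modulus of continuity of $\phi$ gives an explicit one for $\phi^c$. By Lemma \ref{lem:env}, we get one for $\cP u_y$ and $\cP v_y$ that is independent of $y$. On the sphere, $\cP v_y \leqslant \min\{-y, \max \phi^c + r + y\}$. Hence the supremum over $y$ can be restricted to an explicit compact interval, and $\cB_r\phi$ is a weight.

The map $\cB_r$ is monotone. For $c \geqslant 0$, replacing $(\phi,y)$ by $(\phi+c, y - c/2)$ raises $v_y$ by at most $c/2$. So $\cB_r(\phi + c) \leqslant \cB_r \phi + c/2$, which gives the contraction.

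Since $\cB_r \phi \leqslant w_2$, we have $\Lambda \geqslant 0$. Since $\cB_{r+c}\phi = \cB_r(\phi+c)$, iterating from $\phi_r$ gives $\phi_r \leqslant \phi_{r+c} \leqslant \phi_r + c$. The maps $\phi \mapsto \phi^c$ and $\cP$ are monotone and concave, so $\cP u_y$, $v_y$ and $\cP v_y$ are jointly concave in $(\phi,r,y)$. Thus $\cB_r\phi$ is jointly concave in $(\phi,r)$. By iteration $\phi_r$ is concave in $r$, and $\Lambda$ is convex.

Call a weight computable if its values and a modulus of continuity on the sphere are computable. If $w$ is computable, then so is $\cP w$. To see this, enumerate $p$ in \eqref{eq:env} and $F - z$ in \eqref{eq:disc} with rational coefficients, normalizing $p$ by $\wn{p}{w}$ and truncating the integrand from below at lower and lower levels. This produces lower and upper bounds that converge to $\cP w(z)$. By \eqref{eq:pert}, the infimum in $\phi^c$ can be taken over a compact set of invertible matrices with a known error. The supremum over $y$ is that of a $1$-Lipschitz function on a known interval. So the iterates of $\cB_r$ on $w_2$ are computable, and they converge geometrically.

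Finally, $\cE - \Lambda(\cR - \cE)$ is concave and nondecreasing in $\cE \in \mathbb{R}$, and is nonpositive at $0$. If $E_\Lambda(\cR)$ is finite, this function is negative to the left of it and positive to the right, so it can be located to any precision.
\end{proof}

\section{Entanglement-assisted communication (Father with free entanglement)}
\label{sec:ea}

\begin{definition}
In an $(n,M,\varepsilon)$ {\bf entanglement-assisted code}, Alice and Bob share an arbitrary state. Alice encodes one of $M$ equally likely messages and her share into $A^n$. Bob measures $B^n$ and his share, and errs with probability at most $\varepsilon$.

An $(n,M,\varepsilon)$ {\bf relaxed code} is a state $\rho$ on $A^n$ and a test $0 \leqslant T \leqslant \eye$ on $R^nB^n$ such that $\tr T \Psi_\rho^{RB} \geqslant 1 - \varepsilon$, and $\tr T (\rho^R \otimes \sigma) \leqslant 1/M$ for all states $\sigma$ on $B^n$.

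For either kind of code, a pair $\cR, \cE > 0$ is {\bf achievable} if there are codes with $M \geqslant 2^{n\cR - o(n)}$ and $\varepsilon \leqslant 2^{-n\cE + o(n)}$. The {\bf reliability functions} $E_{\mathrm{EA}}(\cR)$ and $E_{\mathrm{MC}}(\cR)$ are the respective suprema of the achievable $\cE$, or $0$ if there is none.
\end{definition}

The meta-converse of Matthews and Wehner \cite{mw} says that every entanglement-assisted code gives a relaxed code with the same parameters. Hence $E_{\mathrm{EA}} \leqslant E_{\mathrm{MC}}$. Relaxed codes describe coding with activated non-signalling assistance \cite{wft}. The known lower bound is as follows.

\begin{theorem}[Cheng and Liu, 2025 \cite{cheng-liu}]
$E_{\mathrm{EA}}(\cR) \geqslant \sup_{1/2 \leqslant \alpha < 1} \frac{1-\alpha}{\alpha} (I_\alpha^\infty - \cR)$.
\end{theorem}

Our main result is the next theorem.

\begin{theorem}
\label{thm:main}
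Let $\cN$ be any finite dimensional channel, and let $\cR, \cE > 0$.
\begin{enumerate}
\item[(i)] Relaxed codes achieve $(\cR,\cE)$ if and only if $\cE \leqslant \Lambda(\cR - \cE)$. The condition is necessary even if the codes are given only for infinitely many $n$.
\item[(ii)] If $\cE \leqslant \Lambda(\cR - \cE)$ and $\cR - 2\cE \geqslant C_*$, then for every $n$ there is an entanglement-assisted code with $M = \lceil 2^{n\cR} \rceil$ and $\varepsilon \lesssim 2^{-n\cE}$.
\item[(iii)] $E_{\mathrm{MC}}(\cR) = E_\Lambda(\cR)$ for all $\cR > 0$, and $E_{\mathrm{EA}}(\cR) = E_\Lambda(\cR) < \infty$ for all $\cR > \cR_c$.
\end{enumerate}
\end{theorem}

The proof takes up the rest of this section. Throughout, $r = \cR - \cE$ and $\phi = \phi_r$, and $u_y$, $v_y$ are the weights built from this $\phi$.

\subsection{From inputs to codes and back}

Let $\rho > 0$ be an invariant state on $A^n$, and apply Section \ref{sec:dec} to $\cN^{\otimes n}$. Alice and Bob share $M+1$ copies of $\varphi$. To send $m$, Alice swaps $A_0$ with $A_m$ and transmits $A_0$. The resulting state is the $m$-th branch of $W\Psi_\rho$.

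By Uhlmann's theorem, Bob has an isometry that brings $W\Psi_\rho$ close to a vector in which $K$ is maximally entangled with a register $K'$ of his. The distance is the one bounded in Theorem \ref{thm:dec}. If he measures $K'$, the square root of his error probability is at most this distance. Use the decomposition \eqref{eq:split} with $a = 1/2$. The optimal $\sigma$ is then invariant, so $\sigma^{1/2} \lesssim \omega^{1/2}$. For every $M$ we obtain an entanglement-assisted code with
\beq
\label{eq:code}
\varepsilon \lesssim Q_{1/2}(\rho) + M\, 2^{-nr}\, Q_{1/2}(\rho)^2.
\enq
Lemma \ref{lem:test} gives the counterpart for relaxed codes, in both directions, in terms of $Q_1$. By homogeneity, it remains to find the largest trace of a $\rho$ with $Q_a(\rho) \leqslant 1$.

\subsection{Converse}

Suppose that relaxed codes achieve $(\cR,\cE)$ for an infinite set of $n$, to which we restrict $n$ below. Lemma \ref{lem:test}(b) with $\delta = 2^{-n\cE}$, followed by a rescaling, gives invariant $\rho_n > 0$ with
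\[
\tr \rho_n = 2^{n\cE}, \qquad Q_1(\rho_n) \leqslant 2^{o(n)}.
\]
Let $X_n = \sqrt{\rho_n}$ and $c = \limsup_n \frac{1}{n} \log \wn{X_n}{\phi}^2$. Since $\phi \leqslant w_2$, Lemma \ref{lem:calculus}(a) gives $c \leqslant \cE$. By \eqref{eq:gauge} and \eqref{eq:formula},
\[
2^{n\cE} = \|X_n\|_2^2 \leqslant 2^{n\Lambda(r)} \wn{X_n}{\phi}^2.
\]
So it is enough to prove that $c \leqslant 0$. Assume that $c > 0$.

Let $J$ be a compact interval with $\phi = \sup_{y \in J} \cP v_y$. Fix $y \in J$, let $t = 2^{n(y + c/2)}$, and let $P$ project onto the eigenvectors of $\rho_n$ with eigenvalues above $t$. For the lower part of the spectrum, Lemma \ref{lem:calculus}(a) gives
\beq
\label{eq:low}
\wn{X_n(\eye - P)}{v_y}^2 \leqslant \wn{X_n(\eye - P)}{w_\infty - y}^2 \leqslant 2^{-ny + o(n)}\, t = 2^{nc/2 + o(n)}.
\enq
For the upper part, multiply the decomposition \eqref{eq:split} by $P$ from the right. This writes $VX_nP = Y_0 + Y_1$ with invariant $Y_0, Y_1$ such that
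\[
\|Y_0\|_2^2 + t\, \tr \Delta_{\rho_n} Y_1 Y_1^\dag \leqslant 2^{o(n)}.
\]
An invariant $H \geqslant 0$ on $B^n$ satisfies $\|H\|_\infty \leqslant D_B \tr \omega H$. Therefore $\Gamma(Y_1 | \rho_n^E) \leqslant 2^{-nr + o(n)}/t$. Parts (a) and (c) of Lemma \ref{lem:calculus} now give
\[
\wn{Y_0}{w_2}^2 \leqslant 2^{o(n)}, \qquad \wn{Y_1}{\phi^c + r + y}^2 \leqslant 2^{n(r+y)}\, 2^{nc + o(n)}\, \frac{2^{-nr}}{t} = 2^{nc/2 + o(n)}.
\]
Both of these weights dominate $u_y$. Lemma \ref{lem:calculus}(b), for the map $X \mapsto VX$ and the single weight $u_y$, yields
\beq
\label{eq:high}
\wn{X_nP}{v_y}^2 \leqslant \wn{X_nP}{\cP u_y(V \cdot)}^2 \leqslant 2^{o(n)} \wn{VX_nP}{u_y}^2 \leqslant 2^{nc/2 + o(n)}.
\enq
By \eqref{eq:low} and \eqref{eq:high}, $\wn{X_n}{v_y}^2 \leqslant 2^{nc/2 + o(n)}$ for each $y \in J$. Since $v_y$ is $1$-Lipschitz in $y$, a finite grid and \eqref{eq:rules} make this uniform in $y$. The family $v_y$ is concave in $y$, so Lemma \ref{lem:calculus}(b) for the identity map gives $\wn{X_n}{\phi}^2 \leqslant 2^{nc/2 + o(n)}$. Hence $c \leqslant c/2$, a contradiction.

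\subsection{Achievability}

Let $\cE \leqslant \Lambda(r)$. Take $a = 1$ for (i) and $a = 1/2$ for (ii). Let $\bar\rho$ be the input given by Lemma \ref{lem:max}, so that $Q_a(\bar\rho) \leqslant 1$, and write $\Delta = \Delta_{\bar\rho}$ and $b(s) = V^\dag f_a(s\Delta) V$. We claim that
\beq
\label{eq:claim}
\tr \bar\rho \gtrsim 2^{n\cE}.
\enq
We may assume that $\tr \bar\rho \leqslant 2^{n\cE}$. Let $\kappa$ be the least number in $[1,\infty)$ such that $(xx^\dag)^{\otimes n} \leqslant \kappa \bar\rho$ for all $x \in \cX$ with $\phi(x) \leqslant 0$. Taking traces gives $2^{n\Lambda(r)} \leqslant \kappa\, \tr \bar\rho$, so we need to show that $\kappa \lesssim 1$.

\medskip \noindent {\it Step 1.} For all $z \in \cY$ and $y \in \mathbb{R}$,
\beq
\label{eq:step1}
\bra{z^{\otimes n}} f_1(2^{ny} \Delta/\kappa) \ket{z^{\otimes n}} \leqslant 2^{n \cP u_y(z)}.
\enq
The left side is the square of a norm of $z^{\otimes n}$. By \eqref{eq:gauge} and \eqref{eq:rules}, it is enough to bound it by $1$ when $u_y(z) \leqslant 0$. If $\|z\|_2 \leqslant 1$, this follows from $f_1 \leqslant 1$. Otherwise $\phi^c(z) + r + y \leqslant 0$. Take an invertible $x$ with $\phi(x) = 0$ and put $\eta = (xx^\dag)^E$. Then $(\bar\rho^E)^{-1} \leqslant \kappa (\eta^{-1})^{\otimes n}$. Since $f_1(\xi) \leqslant \xi$, the left side is at most $2^{n(r+y)} \Gamma(z|\eta)^n$, and the infimum of this over $x$ is at most $1$.

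\medskip \noindent {\it Step 2.} Fix $\mu$ and $s \geqslant 1/d_\mu$, and define $y$ by $2^{ny} = \sqrt{\kappa}\, s$. We show that
\beq
\label{eq:step2}
\tr X^\dag b(s) X \lesssim \sqrt{\kappa} \qquad \text{for } X = \Pi_\mu x^{\otimes n} \text{ with } x \neq 0 \text{ and } \cP u_y(Vx) \leqslant 0.
\enq
The function $y' \mapsto \cP u_{y'}(Vx)$ is concave, nondecreasing and $1$-Lipschitz. So there is a $\theta \in [0,1]$ such that it is at most $\theta(y' - y)$ for all $y'$. Let $\nu$ be the spectral measure of $s\Delta$ in the vector $VX$. The projector $\Pi_\mu$ commutes with $V^\dag g(\Delta) V$ for any function $g$, so \eqref{eq:step1} gives
\[
\int f_1(\xi/t)\, d\nu(\xi) \leqslant (\sqrt{\kappa}/t)^{\theta} \qquad \text{for all } t > 0.
\]
Hence each interval $[t,2t)$ contributes at most $4\kappa^{\theta/2}$ to $\int \xi^\theta d\nu$. By Lemma \ref{lem:max}, $O(n)$ such intervals cover the spectrum, and so $\int \xi^\theta d\nu \lesssim \sqrt{\kappa}$.

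If $\theta \leqslant a$, then $f_a(\xi) \leqslant \xi^\theta$ and \eqref{eq:step2} follows. The remaining case is $a = 1/2 < \theta$. Here Lemma \ref{lem:crit}, with $\eta = \bar\rho^E/\tr \bar\rho$, gives
\[
\int \xi^{1/2} d\nu \gtrsim \big( s\, d_\mu\, 2^{n(r - \cE - C_*)} \big)^{1/2} \|X\|_2^2 \geqslant \|X\|_2^2,
\]
because $r - \cE = \cR - 2\cE \geqslant C_*$. The total mass of $\nu$ is $\|X\|_2^2$, so Jensen's inequality gives $\|X\|_2^2 \lesssim \int \xi^\theta d\nu \lesssim \sqrt{\kappa}$. As $b(s) \leqslant \eye$, we again have \eqref{eq:step2}.

\medskip \noindent {\it Step 3.} Let $\phi(x) \leqslant 0$, and take $\mu$, $s$, $y$ as in Step 2. Since $\cP v_y(x) \leqslant 0$, we can write $x^{\otimes n} = \sum_i c_i x_i^{\otimes n}$ with $\sum_i |c_i| \leqslant 1$ and $v_y(x_i) \leqslant 0$. Each $x_i$ satisfies $\|x_i\|_\infty^2 \leqslant 2^y$ or $\cP u_y(Vx_i) \leqslant 0$. Grouping the terms accordingly gives
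\[
\Pi_\mu x^{\otimes n} = X_0 + X_1, \qquad \|X_0\|_\infty^2 \leqslant \sqrt{\kappa}\, s, \qquad \tr X_1^\dag b(s) X_1 \lesssim \sqrt{\kappa}.
\]
By Lemma \ref{lem:max}, $(xx^\dag)^{\otimes n} \lesssim \sqrt{\kappa}\, \bar\rho$. So $\kappa \lesssim \sqrt{\kappa}$, which proves \eqref{eq:claim}.

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
The state $\rho = \bar\rho/\tr \bar\rho$ has $Q_a(\rho) \lesssim 2^{-n\cE}$. Lemma \ref{lem:test}(a) now completes (i), and \eqref{eq:code} gives (ii).

The first claim in (iii) restates (i). Let $\cR > \cR_c$ and $\cE = (\cR - C_*)/2 > 0$. Suppose that $\cE \leqslant \Lambda(\cR - \cE)$. Then there are states with $Q_{1/2}(\rho) \lesssim 2^{-n\cE}$, and the error in \eqref{eq:code} vanishes at every rate below $\cR + \cE$. So $\cR + \cE \leqslant C$, which contradicts $\cR > \cR_c$. Therefore $E_\Lambda(\cR) < (\cR - C_*)/2$, and (ii) applies to every positive exponent up to $E_\Lambda(\cR)$. Together with $E_{\mathrm{EA}} \leqslant E_{\mathrm{MC}}$, this proves (iii).
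\end{proof}

\noindent {\bf Remark}: Teleportation and superdense coding turn error probability into entanglement infidelity and back. So $E_\Lambda(2\cR_Q)$ is the reliability function for sending qubits at a rate $\cR_Q > \cR_c/2$ with free entanglement.

\section{Amplitude damping beats the regularized R\'enyi formula}
\label{sec:ad}

We first give an explicit family of inputs that works for any channel. For $\theta \in (0,1)$ and states $\tau, \tau'$ on $A$, let $\gamma \equiv \theta/(1+\theta)$ and
\[
g(\tau,\tau') \equiv \max_\sigma \tr V \tau^{1+\theta} V^\dag \big( \sigma^B \otimes (\tau'^E)^{-1} \big)^\theta, \qquad J_\theta(\tau,\tau') \equiv - \frac{1}{\theta} \log g(\tau,\tau').
\]
The Schmidt decomposition of $\Psi_\tau$ shows that $J_\theta(\tau,\tau) = \min_\sigma D_{1-\theta}(\Psi_\tau^{RB} \| \tau^R \otimes \sigma)$.

\begin{theorem}
\label{thm:chain}
Let $\theta \leqslant 1/2$, $r>0$, and let $\tau_0, \ldots, \tau_L$ be positive definite states on $A$. If $\cE \equiv \sum_{k<L} \gamma^{k+1} [ J_\theta(\tau_k,\tau_{k+1}) - r ]$ is positive, then $E_{\mathrm{EA}}(r + \cE) \geqslant \cE$.
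\end{theorem}
\begin{proof}
Let $e_L = 0$ and $e_k = \gamma [ J_\theta(\tau_k,\tau_{k+1}) - r + e_{k+1} ]$, so that $e_0 = \cE$. Put $\rho_k = 2^{ne_k} \tau_k^{\otimes n}$ and $\rho = \sum_k \rho_k$. The maximum over $\sigma$ in $g$ is a Schatten norm, so $g$ is multiplicative. Lemma \ref{lem:q}(b) with $a=1/2$ and $\rho' = \rho_{k+1}$ gives, for $k<L$,
\[
\tfrac{1}{n} \log q_\rho(V\rho_k)^2 \leqslant \theta r + (1+\theta) e_k - \theta e_{k+1} - \theta J_\theta(\tau_k,\tau_{k+1}) = 0.
\]
The same lemma with order $0$ gives $q_\rho(V\rho_L)^2 \leqslant \tr \rho_L = 1$. Thus $Q_{1/2}(\rho) \leqslant (L+1)^2$, while $\tr \rho \geqslant 2^{n\cE}$. Normalize $\rho$ and use \eqref{eq:code}.
\end{proof}

The last component in this proof is treated with a different order from the others. That freedom is enough for a strict gain.

\begin{theorem}
\label{thm:ad}
Let $V\ket{0} = \ket{00}^{BE}$ and $V\ket{1} = \sqrt{1-\lambda} \ket{10}^{BE} + \sqrt{\lambda} \ket{01}^{BE}$, with $0 < \lambda < 1$. There is an $\cR_\lambda < C$ such that for all $\cR \in (\cR_\lambda, C)$,
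\[
E_{\mathrm{EA}}(\cR) > \sup_{0 < \alpha < 1} \frac{1-\alpha}{\alpha} \left( I_\alpha^\infty - \cR \right).
\]
\end{theorem}
\begin{proof}
Let $P(b,e|x) = |\bra{be} V \ket{x}|^2$. The triples $(x,b,e)$ that occur are $000$, $110$ and $101$. For diagonal $\tau$ and $\tau'$, with $\eta' = \tau'^E$,
\beq
\label{eq:gdiag}
g(\tau,\tau') = \max_\sigma \sum_{x,b,e} \tau(x)^{1+\theta} P(b,e|x)\, \sigma(b)^\theta\, \eta'(e)^{-\theta},
\enq
where terms with $\tau(x) = 0$ are omitted. This is a lower semicontinuous function with values in $(0,\infty]$.

For $\tau = \mathrm{diag}(1-q,q)$, the mutual information is $I(q) = h(q) + h((1-\lambda)q) - h(\lambda q)$, where $h$ is the binary entropy. It is strictly concave and vanishes at $0$ and $1$. By phase covariance its maximum is $C$, attained at a unique $q^* \in (0,1)$. Let $\tau^*, \sigma^*, \eta^*$ be the corresponding states of $A, B, E$, and let $\ell(xbe)$ be $\ln [\tau^*(x) \sigma^*(b)/\eta^*(e)]$ minus its mean. The condition $I'(q^*) = 0$ says that $\ell$ has mean zero given either value of $x$. Also
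\[
\ell(101) - \ell(110) = \ln \left( 1 + \frac{1-q^*}{\lambda(1-\lambda) q^{*2}} \right) > 0.
\]
Hence $\ell(000) = 0$ and $\ell(101) > 0$.

Choosing $\sigma = \cN(\tau)$ in \eqref{eq:gdiag} and using Jensen's inequality gives
\beq
\label{eq:jensen}
J_\theta(\tau,\tau') \leqslant I(q) - D(\tau^E \| \tau'^E) \leqslant C.
\enq
Equality throughout would force $\tau = \tau' = \tau^*$ and $\ell = 0$. So the maximum of $J_\theta$ over diagonal states is strictly below $C$.

\medskip \noindent {\it Step 1: optimal chains.} Fix $\theta \in (0,1)$ and $L \geqslant 1$. Let the states $\tau_k = \mathrm{diag}(1-q_k,q_k)$, $k = 0, \ldots, L$, maximize $\sum_{k<L} \gamma^{k+1} J_k$, where $J_k = J_\theta(\tau_k,\tau_{k+1})$. Because $\gamma(1+\theta) = \theta$, this sum does not change if a $\tau_k$ with $0<k<L$ is rescaled.

If $q_L = 0$, finiteness of the sum forces all $q_k = 0$. The sum is then $0$, which the constant chain $\tau^*$ beats. So $q_L > 0$. Now suppose that $q_{k+1} > 0$ and $\tau_k(x) = 0$. Raising $\tau_k(x)$ to $t$ costs $O(t^{1+\theta})$ in the $k$-th term. It gains an amount of order $t$ in the previous term, since $\tau_k^E(0)$ increases, or from the normalization if $k = 0$. By backward induction, $0 < q_k < 1$ for all $k < L$.

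Let $\eta_k = \tau_k^E$. Let $T_k(x,b,e)$ be the probability distribution proportional to the terms of \eqref{eq:gdiag} for $g(\tau_k,\tau_{k+1})$ at the optimal $\sigma_k$, and let
\[
\mathsf{a}_k(x) \equiv \frac{T_k(x)}{\tau_k(x)}, \qquad \mathsf{b}_k(x) \equiv \sum_e P(e|x) \frac{T_k(e)}{\eta_{k+1}(e)}.
\]
The derivatives of $\ln g(\tau_k,\tau_{k+1})$ with respect to $\tau_k(x)$ and $\tau_{k+1}(x)$ are $(1+\theta)\mathsf{a}_k(x)$ and $-\theta \mathsf{b}_k(x)$. The first order conditions are therefore
\beq
\label{eq:kkt}
\mathsf{a}_0 = 1, \qquad \mathsf{a}_{k+1} = \mathsf{b}_k \quad (k+1 < L), \qquad \mathsf{a}_L \equiv \mathsf{b}_{L-1} \leqslant 1.
\enq

\medskip \noindent {\it Step 2: chains bound the regularization.} We show that
\beq
\label{eq:reg}
\theta (1 - \gamma^L)\, I_{1-\theta}^\infty \leqslant \sum_{k<L} \gamma^{k+1} J_k.
\enq
For $\cN^{\otimes n}$, the quantity $g(\rho,\rho)$ is the supremum over $\sigma > 0$ of $\tr (V\rho)^\dag (\sigma^{-1} \otimes \rho^E)^{-\theta} (V\rho) \rho^{\theta-1}$. This is convex in $\rho$, because $(Z,G,H) \mapsto \tr Z^\dag G^{-\theta} Z H^{\theta-1}$ is jointly convex \cite{lieb} (see also Ref. \cite{cheng-berta}). Averaging over diagonal phases on each input, and using continuity, we may take $\rho$ diagonal and positive definite.

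Let $m_k = \sum_x \rho(x)\, \mathsf{a}_k^{\otimes n}(x)$. Choose $\sigma = \sigma_k^{\otimes n}$, and let $\mathsf{E}$ be the expectation under $T_k^{\otimes n}$. Then
\[
\frac{g(\rho,\rho)}{g(\tau_k,\tau_{k+1})^n} \geqslant \mathsf{E} \left[ \left( \frac{\rho(x)}{\tau_k^{\otimes n}(x)} \right)^{1+\theta} \left( \frac{\rho^E(e)}{\eta_{k+1}^{\otimes n}(e)} \right)^{-\theta} \right] \geqslant m_k^{1+\theta}\, m_{k+1}^{-\theta},
\]
by the convexity of $(s,t) \mapsto s^{1+\theta} t^{-\theta}$ and \eqref{eq:kkt}. Take logarithms, multiply by $\gamma^{k+1}$, and sum over $k<L$. The right side telescopes to $\theta \log m_0 - \theta \gamma^L \log m_L \geqslant 0$. Since $\sum_{k<L} \gamma^{k+1} = \theta(1-\gamma^L)$, this proves \eqref{eq:reg}. The case $L=1$ shows that $I_{1-\theta}^\infty < C$.

\medskip \noindent {\it Step 3: optimal chains drift.} Let $\theta \leqslant \delta$ and $k+2 \leqslant L$, and suppose that $q_k, q_{k+1}, q_{k+2}$ are within $\delta$ of $q^*$. For $j = k, k+1$ we have $\sigma_j = \sigma^* + O(\delta)$, and hence
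\[
T_j(x,b,e) = \tau_j(x) P(b,e|x) \big[ 1 + \theta\, \ell(xbe) + O(\theta\delta) \big],
\]
with constants that depend only on $\lambda$. The condition $\mathsf{a}_{k+1}(0) = \mathsf{b}_k(0)$ becomes
\[
1 + O(\theta\delta) = \frac{1 - \lambda q_k [1 + \theta\, \ell(101)]}{1 - \lambda q_{k+1}}.
\]
So $q_{k+1} - q_k = \theta [ q_k \ell(101) + O(\delta) ]$. Fix $\delta \in (0,1/2)$ and $c>0$, depending only on $\lambda$, such that this is at least $c\theta$. Put $L_0 = \lceil 1/(c\theta) \rceil + 1$. For any $L > L_0$, there must then be a $k \leqslant L_0$ with $|q_k - q^*| > \delta$. By \eqref{eq:jensen}, this $k$ has $J_k \leqslant C - \delta'$, where $\delta' > 0$ depends only on $\lambda$.

\medskip \noindent {\it Step 4: cutting the chain.} Let $\cR_\lambda = \max \{ I_{1-\delta}^\infty,\, C - \delta'/8,\, 2C/3 \} < C$, and take $\cR \in (\cR_\lambda, C)$. Suppose that $\cE_\theta \equiv \frac{\theta}{1-\theta} (I_{1-\theta}^\infty - \cR)$ is positive. Then $\theta < \delta$, since $I_\alpha^\infty$ is nondecreasing in $\alpha$. Put $r = \cR - \cE_\theta$. We have $\cE_\theta = \theta (I_{1-\theta}^\infty - r)$ and $0 < C - r \leqslant 2(C - \cR) \leqslant \delta'/4$, and also $r > 0$. For the index $k$ of Step 3,
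\[
\sum_{j=k}^{L-1} \gamma^{j+1} (J_j - r) \leqslant \gamma^{k+1} \big[ 2(C - r) - \delta' \big] \leqslant - \gamma^{L_0+1} \delta'/2.
\]
Subtracting this from \eqref{eq:reg} gives
\[
\sum_{j<k} \gamma^{j+1} (J_j - r) \geqslant (1 - \gamma^L)\, \cE_\theta + \gamma^{L_0+1} \delta'/2.
\]
Take $L$ large and apply Theorem \ref{thm:chain} to $\tau_0, \ldots, \tau_k$. As $E_{\mathrm{EA}}$ is nonincreasing,
\beq
\label{eq:gain}
E_{\mathrm{EA}}(\cR) \geqslant \cE_\theta + \gamma^{L_0+1} \delta'/4.
\enq
The supremum in the theorem is $\sup_\theta \cE_\theta$. It is positive because $I_\alpha(\cN) \to C$ as $\alpha \to 1$. Since $\cE_\theta \leqslant 2\theta C$ for $\theta < \delta$, it can be taken over $\theta \in [\theta_1,\delta)$ for some $\theta_1 > 0$. On this range the gain in \eqref{eq:gain} is bounded away from zero.
\end{proof}

\section{Conclusions}

Above the rate $\cR_c$, the reliability function of entanglement-assisted communication is given by a computable fixed point equation on one use of the channel, and a decoupling argument attains it. The same equation gives the exponent of the meta-converse at all positive rates. The resemblance with the classical answer has a limit, since even the regularized Petz-R\'enyi information gives too small an exponent for amplitude damping.

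We have not determined the entanglement-assisted reliability function below $\cR_c$, and we have not tried to optimize $\cR_c$. Efficient evaluation of $\Lambda$ also remains open, as do the versions of the problem in Ref. \cite{sharma} with limited entanglement or with side information at the transmitter.

\appendix

\section{Envelopes and symmetric tensors}

\begin{lemma}
\label{lem:env}
The map $\cP$ takes weights to weights, is monotone and concave, and commutes with adding constants. On the unit sphere, $\min w \leqslant \cP w \leqslant w$, and a modulus of continuity of $w$ is also one of $\cP w$. Moreover, $\cP w$ is the largest plurisubharmonic function below $w$, and \eqref{eq:disc} holds.
\end{lemma}
\begin{proof}
Monotonicity and the rule for constants are immediate, and linear functionals give the lower bound. If $p$ and $p'$, of degrees $n$ and $m$, are admissible for $w$ and $w'$, then $p^m p'^n$ is admissible for $(w+w')/2$. This gives concavity. For unit vectors $z, z'$ there is a unitary $U$ with $Uz = z'$ and $\|U - \eye\|_\infty = \|z - z'\|_2$. The claim on moduli follows from $\cP(w \circ U) = (\cP w) \circ U$.

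Let $v$ be the largest plurisubharmonic function below $w$. Then $v \geqslant \cP w$, and $v$ is a weight by scaling and the same argument with unitaries. Siciak's approximation theorem says that a plurisubharmonic weight is the supremum of the functions $\frac{1}{n} \log |p|^2$ below it \cite[Section 5.1]{klimek}. So $v = \cP v \leqslant \cP w$. Poletsky's theorem says that the right side of \eqref{eq:disc} is the largest plurisubharmonic minorant of any upper semicontinuous $w$ \cite{poletsky,bu-schachermayer}.
\end{proof}

The next lemma is a form of Finski's theorem \cite{finski}. We give the short proof that suffices here.

\begin{lemma}
\label{lem:banach}
Let $w$ be a weight on $\cZ$. Let $N$ be a norm on the homogeneous polynomials of each degree $n \geqslant 1$, with $N(pp') \leqslant N(p) N(p')$. Suppose that $w(z) \leqslant 0$ whenever $|p(z)| \leqslant N(p)$ for all $p$. Then $N(p) \leqslant 2^{o(n)} \wn{p}{w}$, uniformly over $p$ of degree $n$.
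\end{lemma}
\begin{proof}
The $\ell_1$ sum of these normed spaces and the constants is a commutative unital Banach algebra. Its characters are contractive. So the joint spectrum of the coordinate functions lies in the open set $U = \{w < \delta\}$, for any $\delta > 0$. The holomorphic functional calculus \cite[Chapter I, \S 4]{bourbaki} provides a unital homomorphism from the holomorphic functions on $U$ to the algebra, which fixes the coordinates and is continuous for uniform convergence on compact sets. Hence $N(p) \leqslant c_\delta \sup_U |p| \leqslant c_\delta\, 2^{n\delta/2} \wn{p}{w}$, with $c_\delta$ independent of $p$ and $n$.
\end{proof}

\begin{lemma}
\label{lem:calculus}
The following bounds hold uniformly over invariant $X$ and $Y$ on $n$ copies.
\begin{enumerate}
\item[(a)] On any space of rectangular matrices, $\wn{X}{w_\infty} \leqslant 2^{o(n)} \|X\|_\infty$ and $\wn{X}{w_2} \leqslant 2^{o(n)} \|X\|_2$.
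\item[(b)] Let $\iota : \cZ \to \cZ'$ be linear and injective. Let $w^y$ be weights on $\cZ'$, concave in a parameter $y$ from an interval or a single point. If $w = \sup_y (\cP w^y) \circ \iota$ is a weight, then $\wn{X}{w} \leqslant 2^{o(n)} \sup_y \wn{\iota^{\otimes n} X}{w^y}$.
\item[(c)] For a weight $\phi$ on $\cX$ and invertible $X$, $\wn{Y}{\phi^c}^2 \leqslant 2^{o(n)} \wn{X}{\phi}^2\, \Gamma\big(Y \big| (XX^\dag)^E\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $N(p)$ be the trace norm of the invariant matrix that represents $p$. A product of polynomials is represented by a symmetrized tensor product, so $N$ is submultiplicative. Linear $p$ show that Lemma \ref{lem:banach} applies with $w_\infty$. Now use $|\langle p, X \rangle| \leqslant N(p) \|X\|_\infty$. The second bound is the case of matrices with one column.

(b) Let $N(p)$ be the infimum of $\sum_i \wn{p_i}{w^{y_i}}$ over all finite sums $p = \sum_i p_i \circ \iota$. It is a norm, since $|p(z)| \leqslant N(p) 2^{nw(z)/2}$. If $|p|^2 \leqslant 2^{nw^y}$ and $|p'|^2 \leqslant 2^{mw^{y'}}$, then concavity gives $|pp'|^2 \leqslant 2^{(n+m) w^{y''}}$ with $y'' = (ny + my')/(n+m)$. So $N$ is submultiplicative. If $|p(z)| \leqslant N(p)$ for all $p$, then $\cP w^y(\iota z) \leqslant 0$ for every $y$, so $w(z) \leqslant 0$. Apply Lemma \ref{lem:banach} and $|\langle p, X \rangle| \leqslant N(p) \sup_y \wn{\iota^{\otimes n} X}{w^y}$.

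(c) For $x \in \cX$, rearrange the entries of $Vx$ into a matrix $G(x) : F \to E$, where $F \cong RB$. Then $G$ is linear and $G(x)G(x)^\dag = (xx^\dag)^E$. For a vector $z$ in $RBF$, let $\|z\|_\infty^2 = \|z^B\|_\infty$, which defines the operator norm across the cut $B : RF$. If $x$ is invertible and $\eta = (xx^\dag)^E$, then $\eta^{-1/2} G(x)$ is a contraction, so $\Gamma(G(x)z | \eta) \leqslant \|z\|_\infty^2$. By continuity,
\beq
\label{eq:push}
\phi^c(G(x)z) \leqslant \phi(x) + w_\infty(z) \qquad \text{for all } x \text{ and } z.
\enq
On $n$ copies, put $\eta = (XX^\dag)^E$ and $Z = G(X)^\dag \eta^{-1} Y$. Then $Z$ is invariant, $Y = G(X) Z$ and $\|Z\|_\infty^2 = \Gamma(Y|\eta)$. Expand $X = \sum_i c_i x_i^{\otimes n}$ and $Z = \sum_j c_j' z_j^{\otimes n}$ optimally in \eqref{eq:gauge}, for the weights $\phi$ and $w_\infty$. Then $Y = \sum_{i,j} c_i c_j' (G(x_i) z_j)^{\otimes n}$, and the claim follows from \eqref{eq:push} and (a).
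\end{proof}

\section{Lemmata}

\begin{lemma}
\label{lem:test}
(a) For every invariant state $\rho > 0$, there is a relaxed code with $\varepsilon \leqslant 9 Q_1(\rho)$ and a real $M$ such that $1/M \lesssim 2^{-nr} Q_1(\rho)$.

(b) For every $(n,M,\varepsilon)$ relaxed code and $\delta \in (0,1)$, there is an invariant state $\rho > 0$ with $Q_1(\rho) \leqslant \varepsilon + \delta + 2^{nr}/M$.
\end{lemma}
\begin{proof}
Write $H = 2^{nr} \rho^R \otimes \omega$.

(a) Regard $\Psi = \Psi_\rho$ and the vector $v$ in \eqref{eq:split} as matrices from $E^n$ to $R^nB^n$. Let $G = v (\Psi^\dag \Psi)^{-1} \Psi^\dag$. Then \eqref{eq:split} reads $\|(\eye - G)\Psi\|_2^2 + \tr H G G^\dag = Q_1(\rho)$. Let $S$ be the spectral projector of $(\eye - G)^\dag (\eye - G)$ for $[0,1/4]$, and let $T$ project onto the range of $GS$. Since $\|Gz\|_2 \geqslant \|z\|_2/2$ on the range of $S$, we have $T \leqslant 4 GG^\dag$ and $\tr TH \leqslant 4 Q_1(\rho)$. Moreover,
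\[
\|(\eye - T)\Psi\|_2 \leqslant \|\Psi - GS\Psi\|_2 \leqslant \|(\eye - S)\Psi\|_2 + \|(\eye - G)S\Psi\|_2 \leqslant 3 \|(\eye - G)\Psi\|_2.
\]
As $T$ is invariant, $\tr T(\rho^R \otimes \sigma) \leqslant D_B \tr T(\rho^R \otimes \omega)$ for every state $\sigma$.

(b) Put $T' = (\rho^R)^{1/2} T (\rho^R)^{1/2}$. The conditions on a relaxed code are $0 \leqslant T' \leqslant \rho^R \otimes \eye$, $\ptr{R^n} T' \leqslant \eye/M$, and a bound on the success probability, which is linear in $T'$. So we may average $(\rho,T')$ over permutations and mix in the pair $(\pi^{A^n},0)$ with weight $\delta$. This makes $\rho$ invariant and positive definite, with error at most $\varepsilon + \delta$.

We now follow Ref. \cite{ns}. Let $(s_i, \ket{i})$ and $(t_j, \ket{j})$ be the eigenpairs of $\Psi_\rho^{RB}$ and $H$. Since $T \geqslant T^2$ and $\eye - T \geqslant (\eye - T)^2$,
\[
\varepsilon + \delta + \frac{2^{nr}}{M} \geqslant \sum_{i,j} \Big( s_i |\bra{i} (\eye - T) \ket{j}|^2 + t_j |\bra{i} T \ket{j}|^2 \Big) \geqslant \sum_{i,j} \frac{s_i t_j}{s_i + t_j} |\braket{i|j}|^2.
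\]
By the Schmidt decomposition of $\Psi_\rho$, the last sum is $Q_1(\rho)$.
\end{proof}

\begin{lemma}
\label{lem:q}
Define a norm on matrices $Z : A^n \to B^nE^n$ by $q_\rho(Z)^2 \equiv \bra{Y} f_a(\rho^R \otimes \Delta_\rho) \ket{Y}$ with $Y = Z\rho^{-1/2}$, so that $Q_a(\rho) = q_\rho(V\rho)^2$. Let $0 < \rho' \leqslant \rho$ and $0 \leqslant \xi \leqslant \rho$. Then
\begin{enumerate}
\item[(a)] $q_\rho \leqslant q_{\rho'}$;
\item[(b)] $q_\rho(V\xi)^2 \leqslant \tr V \xi^{1+\theta} V^\dag \Delta_{\rho'}^\theta$ for $0 \leqslant \theta \leqslant a$;
\item[(c)] $q_\rho(V\xi)^2 \leqslant \tr V \xi V^\dag f_a(s\Delta_{\rho'})$ if $\xi \leqslant s \eye$.
\end{enumerate}
\end{lemma}
\begin{proof}
Minimizing in an eigenbasis of $\rho^R \otimes \Delta_\rho$ gives
\beq
\label{eq:var}
q_\rho(Z)^2 = \min_{Z = Z_0 + Z_1} \left\{ \tr Z_0 \rho^{-1} Z_0^\dag + \tr \Delta_\rho^a Z_1 \rho^{a-1} Z_1^\dag \right\}.
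\enq
Powers in $[-1,0]$ are operator antitone. This proves (a), and it also gives $\Delta_\rho^\theta \leqslant \Delta_{\rho'}^\theta$ and $\xi \rho^{\theta-1} \xi \leqslant \xi^{1+\theta}$ for $\theta \in [0,1]$. Part (b) now follows from $f_a(x) \leqslant x^\theta$. For (c), choose $Z_0 = f_a(s\Delta_{\rho'}) V \xi$ in \eqref{eq:var}, and use $\xi^{1+a} \leqslant s^a \xi$ and $f_a^2 + x^a (1-f_a)^2 = f_a$.
\end{proof}

\begin{lemma}
\label{lem:max}
There is an invariant $\bar\rho$ with $Q_a(\bar\rho) \leqslant 1$ and $2^{-O(n)} \eye \leqslant \bar\rho \leqslant 2^{O(n)} \eye$ that has the following property, where $b(s) = V^\dag f_a(s\Delta_{\bar\rho}) V$. Let $X$ be invariant and $k > 0$. Suppose that for every $\mu$ and $s \geqslant 1/d_\mu$ there are invariant $X_0, X_1$, supported on $\Pi_\mu$, with
\[
\Pi_\mu X = X_0 + X_1, \qquad \|X_0\|_\infty^2 \leqslant ks, \qquad \tr X_1^\dag b(s) X_1 \leqslant k.
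\]
Then $XX^\dag \lesssim k \bar\rho$.
\end{lemma}
\begin{proof}
We have $2^{-O(n)} \tr \rho \leqslant Q_a(\rho) \leqslant \tr \rho$. For the lower bound, keep only the largest eigenvalue of $\rho^R$ in \eqref{eq:Q}, and use $\rho^E \leqslant (\tr \rho) \eye$ and $\omega \geqslant 2^{-O(n)} \eye$. So the invariant $\rho > 0$ with $Q_a(\rho) \leqslant 1$ form a nonempty set on which $\tr \rho \leqslant 2^{O(n)}$. Let $\bar\rho$ maximize $\prod_\mu \det \rho_\mu$ on this set. A maximizer exists because the positive superlevel sets are compact.

We first show that, for invariant $\xi \geqslant 0$ and any $s>0$,
\beq
\label{eq:absorb}
\xi \leqslant s\eye \quad \text{and} \quad \tr \xi\, b(s) \leqslant 1 \qquad \Longrightarrow \qquad \xi \leqslant 7 D_A^2\, \bar\rho.
\enq
Let $\rho = \bar\rho + \xi/D_A^2$. The triangle inequality for $q_\rho$ and Lemma \ref{lem:q}(a),(c) give $Q_a(\rho) \leqslant (1 + 1/D_A)^2$. By homogeneity and maximality,
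\[
1 + \frac{\|\bar\rho^{-1/2} \xi \bar\rho^{-1/2}\|_\infty}{D_A^2} \leqslant \prod_\mu \frac{\det \rho_\mu}{\det \bar\rho_\mu} \leqslant \left( 1 + \frac{1}{D_A} \right)^{2D_A} < 8.
\]
This proves \eqref{eq:absorb}. Taking $\xi = \pi^{A^n}$ gives the lower bound on $\bar\rho$.

Now fix $\mu$. Let $s_i = 2^i/d_\mu$ for $i = 0, \ldots, L$, where $L = O(n)$ is so large that $b(s_L) \geqslant \eye/2$. With $X_0^i + X_1^i$ the decomposition at $s_i$,
\[
\Pi_\mu X = X_0^0 + \sum_{i<L} (X_0^{i+1} - X_0^i) + X_1^L.
\]
Each of these $L+2$ terms $Z$ satisfies $\|Z\|_\infty^2 \leqslant 6ks$ and $\tr Z^\dag b(s) Z \leqslant 4 D_A k$ for a suitable $s$.
\begin{itemize}
\item For the first term take $s_0$, and use $\|Z\|_2^2 \leqslant D_A d_\mu \|Z\|_\infty^2$.
\item For the $i$-th difference take $s_i$, and use $Z = X_1^i - X_1^{i+1}$ and $b(s_i) \leqslant b(s_{i+1})$.
\item For the last term take $s_L$, and use $d_\mu \|Z\|_\infty^2 \leqslant \|Z\|_2^2 \leqslant 2k$.
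\end{itemize}
So $ZZ^\dag \lesssim k \bar\rho$ by \eqref{eq:absorb}. Finally, $\Pi_\mu XX^\dag \leqslant (L+2) \sum_Z ZZ^\dag$, and there are at most $D_A$ values of $\mu$.
\end{proof}

\begin{lemma}
\label{lem:crit}
For every state $\eta > 0$ on $E^n$ and every invariant $X$ supported on $\Pi_\mu$,
\[
\bra{VX} (\omega \otimes \eta^{-1})^{1/2} \ket{VX} \gtrsim d_\mu^{1/2}\, 2^{-nC_*/2}\, \|X\|_2^2.
\]
\end{lemma}
\begin{proof}
In this proof, the norms $\|\cdot\|_{4/3}$ and $\|\cdot\|_4$ of a vector are Schatten norms across the cut $RB : E$. By H\"older's inequality, $\|v\|_{4/3}^2 = \inf_\eta \bra{v} \eta^{-1/2} \ket{v}$, the infimum being over states $\eta > 0$ on $E$. For $x' \in \cX$ and states $\sigma$ on $B$ and $\tau$ on $A$, let
\[
\Phi(x';\sigma,\tau) \equiv \| \sigma^{1/4} V x' \tau^{1/4} \|_{4/3}^2.
\]
This is convex in $x'$. It is jointly concave in $(\sigma,\tau)$ by the variational formula and Lieb's concavity theorem \cite{lieb}. For $\|x'\|_2 = 1$, we have $-2 \log \Phi = \widetilde{D}_{2/3}\big((Vx')^{RB} \| \tau^R \otimes \sigma\big)$. So $\max_{\sigma,\tau} \Phi \geqslant 2^{-C_*/2} \|x'\|_2^2$ for all $x'$.

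Averaging over unit vectors in $\cX$ shows that some unit $x$ has $|\braket{x^{\otimes n}|X}|^2 \gtrsim \|X\|_2^2$. Apply Sion's minimax theorem on the affine space $\braket{x|x'} = 1$. It gives $\sigma$ and $\tau$ such that $|\braket{x|x'}|^2 \leqslant 2^{C_*/2} \Phi(x';\sigma,\tau)$ for all $x'$. By the Hahn-Banach theorem, there is a $z$ with $\|z\|_4 \leqslant 2^{C_*/4}$ and $\braket{x|x'} = \braket{z|\sigma^{1/4} V x' \tau^{1/4}}$ for all $x'$. Take the $n$-th tensor power of this identity, and use H\"older's inequality and the variational formula on $n$ copies. We get
\[
|\braket{x^{\otimes n}|X}|^2 \leqslant 2^{nC_*/2} \bra{VX} \big( (\tau^R)^{\otimes n} \otimes \sigma^{\otimes n} \otimes \eta^{-1} \big)^{1/2} \ket{VX}.
\]
The lemma follows from $\sigma^{\otimes n} \lesssim \omega$ and $\Pi_\mu \tau^{\otimes n} \leqslant \Pi_\mu/d_\mu$.
\end{proof}

\end{document}
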